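# The Price of Removing the Optimizer's Curse: Budget-constrained Confidence Intervals for Convex Contextual Decision-making

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how short a confidence interval for the optimal cost of a convex data-driven problem can be, if it is computed under a budget and must be valid without knowledge of the shape of the cost. We work with the $N$ local observations used by weighted sample average approximation, set smoothing bias aside, and take the noise covariance $\Sigma$ as known. The budget $\Gamma$ counts cost evaluations and exact re-optimizations.

For costs that are linear in a Gaussian outcome, we prove matching upper and lower bounds on the price of the budget at every well-conditioned cost. Up to constants, it is Shannon's distortion–rate function of the sampling error, evaluated at $\log\Gamma$. With $\Sigma=I$ and $d$ decision variables, this is $(d/N)\Gamma^{-2/d}$. Consequently, for a quadratic cost with $d=N^\beta$ and $1/2<\beta<1$, a root-$N$ normal interval that is valid for all convex costs of this form exists, but it needs a budget of $\exp(\Theta(d\log N))$.

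We also determine, up to constants, the smallest optimality gap that can be certified for a given optimal decision of such a problem. For $\Sigma=I$ it is $(\sqrt d+\min\{d,\,d^{3/2}/\log\Gamma\})/N$, and the certificate is valid for general convex costs. Finally, when the cost is supplied as a program, improving on the length $d/N$ by more than a constant factor is NP-hard under randomized reductions.

## 1. Introduction

In contextual stochastic optimization (CSO), a decision-maker observes covariates and then minimizes a conditional expected cost. Weighted sample average approximation (wSAA) replaces this cost by an average over historical observations with similar covariates (Bertsimas and Kallus 2020). The optimal wSAA value estimates the best achievable cost, and a confidence interval says how far the estimate can be trusted.

Wang and Zhang (2025) brought the computational budget into this problem. They derive central limit theorems for the value returned by an iterative solver. They also observe that the right number of iterations depends on structural parameters, such as the strong convexity constant, that the user rarely knows. Their remedy is to "over-optimize", spending extra computation as insurance against a wrong view of the cost. In their fixed-dimensional setting this insurance is cheap.

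Two questions remain. What is the best interval that *any* procedure can produce with a given budget? And does the insurance stay cheap when there are many decision variables?

The second question brings in a new source of error. With $d$ variables, $N$ observations and unit noise in each coordinate, the exact wSAA value of a well-conditioned problem is too low by about $d/N$. This is the optimizer's curse (Smith and Winkler 2006). It exceeds the standard error $N^{-1/2}$ once $d\gg\sqrt N$, and further iterations do not reduce it.

As an illustration, take the cost $\frac12\|z\|^2-Y^\top z$ with $Y\sim\mathcal N(\mu,I)$ and $\|\mu\|$ of order one. A single gradient step solves the wSAA problem. Adding $d/(2N)$ to its value restores asymptotic normality whenever $d=o(N)$. This correction, however, assumes that the cost really is quadratic. Suppose the interval must also be valid for costs whose curvature lies between $1/2$ and $2$. We show that then, *even on the quadratic itself*, no procedure with a budget of $e^{O(d)}$ has length $o(d/N)$. A large enough budget does recover the normal interval. Quantifying uncertainty can therefore be exponentially more expensive than optimizing.

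### 1.1. Main Contributions

First, we characterize the statistical–computational tradeoff for the optimal cost when the cost is linear in a Gaussian outcome of known covariance (Theorems 1 and 2). The budget contributes a term of order $\mathsf D(\log\Gamma)$ to the length, where $\mathsf D$ is the distortion–rate function of the sampling error. The lower bound holds at every well-conditioned cost. It allows derivatives of all orders and exact solution of perturbed problems. Neither bound has a dimension-dependent constant. For the quadratic example, they give the budget needed for normality (Corollary 1).

Second, we solve the corresponding problem for certifying that a given decision is optimal (Theorem 3). The upper bound is valid for general convex costs with a known bound on the gradient covariance. The lower bound matches it at every well-conditioned Gaussian instance, provided the strong convexity constant is not known in advance. With isotropic noise, the classical bound $d/N$ cannot be improved until $\log\Gamma$ reaches $\sqrt d$. The best bound then falls steadily and reaches $\sqrt d/N$ at $\log\Gamma\asymp d$.

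Third, we show that the first tradeoff does not come from hiding the cost behind an oracle. For isotropic noise, a procedure that reads a program for the cost and beats the bound for budget $\Gamma$ can decide satisfiability of formulas with almost $\log_2\Gamma$ variables (Theorem 4).

### 1.2. Related Works

Royset and Szechtman (2013) and Wang and Zhang (2025) divide a budget between sample size and iterations for a given solver. They do not bound what other procedures can achieve.

Confidence bounds for optimal values and optimality gaps were developed by Mak et al. (1999) and Bayraksan and Morton (2006). Guigues et al. (2017) give finite-sample intervals that are optimal in the worst case over a class of convex problems. They also report that normal intervals lose coverage as the dimension grows. Worst-case optimality leaves open whether a valid interval can be shorter on an easy instance, which is our question. Takatsu and Kuchibhotla (2025) construct honest confidence sets for the minimizer.

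Several methods remove optimistic bias. Iyengar et al. (2023) and Gupta et al. (2024) do so for the performance of the computed decision, which is a different target from ours. Koltchinskii and Zhilova (2021) estimate a known smooth function of a Gaussian mean efficiently in high dimension. Yang and Yuan (2026) study the local minimax risk of linear stochastic optimization over known feasible sets. These works assume the structure that they exploit, whereas we determine the cost of verifying it.

Judging an interval by its length on one instance, subject to coverage over a class, follows Low (1997) and Cai and Low (2004). Their obstructions are statistical, while the one studied here vanishes as the budget grows. Statistical–computational gaps are usually derived from average-case conjectures (Berthet and Rigollet 2013). Theorems 1–3 are unconditional, and Theorem 4 is a reduction from a worst-case problem.

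Our proofs borrow several ideas.

- Changing a function away from the queried points is classical (Nemirovski and Yudin 1983). Hiding a distant point of a convex set underlies the bounds of Bárány and Füredi (1987) and Brieden et al. (2001). Here the hidden feature must also be aligned with the unknown mean, which the data partly reveal.
- The random-sign prior and the weighted quadratic statistic come from signal detection (Ingster and Suslina 2003). An exponent $2/3$ like the one in (3) appears in identity testing (Valiant and Valiant 2017).
- Obtaining optimism from random perturbations is familiar from Thompson sampling (Abeille and Lazaric 2017).
- The combination of a code and a hash function in Theorem 4 is taken from fuzzy extractors (Dodis et al. 2008).

### 1.3. Notation and Organization

We write $\|\cdot\|$ for the Euclidean and spectral norms, $x_+=\max\{x,0\}$, $\log_+x=(\log x)_+$, and $|I|$ for the length of an interval. The vector $x_J$ keeps the coordinates of $x$ in $J$ and sets the others to zero. Positive constants $c$ and $C$ are absolute unless they carry a subscript. Throughout, $\Gamma\ge4$ is an integer, $N$ is a multiple of four, and $0<\alpha\le0.1$.

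Section 2 sets up the problem. Section 3 gives the main tradeoff, and Section 4 applies it to normality. Section 5 treats optimality gaps and costs given by programs. Section 6 concludes. All proofs are in the supplemental material.

## 2. Problem Formulation

The CSO problem is to minimize $\mathbb E[F(z;Y)\mid X=x_0]$ over $z\in\mathbb R^d$. Constraints are included by letting $F$ take the value $+\infty$.

### 2.1. Weighted Sample Average Approximation

With the uniform kernel and bandwidth $h$, wSAA averages the cost over the $N$ observations whose covariates lie within $h$ of $x_0$. Given which observations these are, their outcomes $y_1,\dots,y_N$ are i.i.d. from the law of $Y$ given $\|X-x_0\|\le h$. From now on $Y$ has this law. Put

$$f(z)=\mathbb E F(z;Y),\qquad \hat f_N(z)=\frac1N\sum_{i=1}^NF(z;y_i),$$

and let $f^*$ and $\hat f_N^*$ be their minima.

All results concern $f^*$ and procedures that use these $N$ observations. The difference between $f^*$ and the optimal cost at $x_0$ is the smoothing bias. Wang and Zhang (2025) make it negligible by undersmoothing, and we do not study it. Ordinary sample average approximation is the special case without covariates.

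**Definition 1 (Budget).** A *call* is one of two operations.

(i) An *evaluation* at $z$ returns the functions $F(\cdot;y_i)$, for all $i$, on an arbitrarily small neighborhood of $z$. It thus gives values, subgradients and all derivatives that exist.

(ii) A *solve* with tilt $t\in\mathbb R^d$ returns $\inf_z\{\hat f_N(z)-t^\top z\}$, and a minimizer if there is one.

A procedure has budget $\Gamma$ if it makes at most $\Gamma$ calls. It may be adaptive and randomized. Reading the data and all other computation are free.

One iteration of gradient descent or Newton's method takes one evaluation. Charging only one unit for an entire solve makes our lower bounds stronger.

**Definition 2 (Honesty).** An interval $I$ is *honest* over a class of costs and laws if $\mathbb P(f^*\in I)\ge1-\alpha$ for every member of the class.

### 2.2. Basic Assumptions

**Assumption 1 (Linear Uncertainty).** $F(z;y)=\psi(z)-y^\top z$ with $\psi\in\mathcal C$. Here $\mathcal C$ is the set of closed convex functions whose conjugate $v(w)=\sup_z\{w^\top z-\psi(z)\}$ is finite everywhere.

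**Assumption 2 (Noise).** $Y\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ is known and positive definite. The mean lies in a known set $\Theta\subseteq\mathbb R^d$ that contains the ball of radius $(10\operatorname{tr}\Sigma/N)^{1/2}$ about some point $\mu_0$.

Assumption 1 covers linear optimization over a compact convex set, and portfolio selection with uncertain returns and a convex risk penalty. It gives $f^*=-v(\mu)$ and $\hat f_N^*=-v(\bar y)$, where $\bar y$ is the sample mean. A solve returns $v(w)$ and a subgradient $z_w$ of $v$ at any chosen point $w$. In particular, a bootstrap or jackknife replicate is one solve.

For $\kappa\ge1$, let $\mathcal C_\kappa$ be the set of $\psi$ that are $\kappa^{-1}$-strongly convex and have a $\kappa$-Lipschitz gradient. We call these costs *well-conditioned*. By conjugate duality, $\psi\in\mathcal C_\kappa$ if and only if $v\in\mathcal C_\kappa$.

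The choice of the Euclidean norm loses nothing. A cost whose Hessian is comparable to a matrix $H$ becomes well-conditioned after a change of variables that replaces $\Sigma$ by $H^{-1/2}\Sigma H^{-1/2}$.

Finally, let $A=\Sigma/N$ be the covariance of $\bar y$. We rotate coordinates so that $A=\operatorname{diag}(a_1,\dots,a_d)$ with $a_1\ge\dots\ge a_d$.

## 3. Statistical–Computational Tradeoffs

### 3.1. Idealized Case: A Known Cost

For $\psi\in\mathcal C_\kappa$, a second-order expansion of $v$ at $\mu$ gives

$$\frac{\operatorname{tr}A}{2\kappa}\le f^*-\mathbb E\hat f_N^*\le\frac{\kappa\operatorname{tr}A}{2}.$$

The optimizer's curse is therefore of order $\operatorname{tr}A$.

How much of it can be removed when $\psi$ is known depends on $\psi$. Let $\ell_\psi(N,\alpha)$ be the infimum of the $\ell$ for which some interval of length at most $\ell$, designed for $\psi$, has coverage $1-\alpha$ for all $\mu\in\Theta$. This is the purely statistical benchmark.

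**Example 1.** For $\psi(z)=\frac12\|z\|^2$, the estimator $\hat f_N^*+\frac12\operatorname{tr}A$ is unbiased, with variance $\mu^\top A\mu+\frac12\sum_ia_i^2$. If $\Sigma=I$ and $\Theta$ is bounded, the benchmark is $O(N^{-1/2}+\sqrt d/N)$. This is far below the curse $d/N$ when $d\gg\sqrt N$.

### 3.2. Uncertainty Quantification with Computational Constraints

For $k\ge0$, define

$$\mathsf D(k)=\sum_{i=1}^d\min\{a_i,\theta\},\qquad\text{where }\theta\in(0,a_1]\text{ solves }\ \frac12\sum_{i=1}^d\log_+\frac{a_i}\theta=k.\tag{1}$$

This is the distortion–rate function of $\mathcal N(0,A)$ under squared error (Cover and Thomas 2006, Chapter 10). It starts at $\mathsf D(0)=\operatorname{tr}A$ and decreases to zero. For $\Sigma=I$ we have $\mathsf D(\log\Gamma)=(d/N)\Gamma^{-2/d}$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $I$ have budget $\Gamma$ and be honest over all $\psi\in\mathcal C_{2\kappa}$ and $\mu\in\Theta$. Let the true cost be any $\psi_0\in\mathcal C_\kappa$, and draw $\mu\sim\mathcal N(\mu_0,A)$. Then*

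$$\mathbb P\Big(\mu\in\Theta\ \text{ and }\ |I|\ge \frac c\kappa\,\mathsf D(\log\Gamma)\Big)\ge\frac12.$$

The reason is that $f^*$ depends on $v$ at the single point $\mu$, which the data locate only up to an error with covariance $A$. The $\Gamma$ calls act as a codebook for this error. None of them is likely to come within squared distance $c\,\mathsf D(\log\Gamma)$ of $\mu$, so $v$ can be bent near $\mu$ without being noticed.

Since $a-\theta\le a\log(a/\theta)$, we have $\mathsf D(k)\ge\operatorname{tr}A-2ka_1$. The lower bound thus has the full order of the curse until $\log\Gamma$ is comparable to the effective rank $\operatorname{tr}\Sigma/\|\Sigma\|$. Below that budget, no resampling or Hessian-based correction gives an honest interval of smaller order.

The next theorem shows that the same quantity suffices, even for honesty over all of $\mathcal C$.

**Theorem 2.** *Suppose Assumption 1 holds, and let $\delta\in(0,\alpha)$.*

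*(i) Let $\psi_0\in\mathcal C_\kappa$ be a nominal cost with conjugate $v_0$, and let $I_0$ be any interval computed from the data. There is an interval $I$ with budget $\Gamma$ such that*

$$\mathbb P(f^*\in I)\ge\mathbb P(-v_0(\mu)\in I_0)-\delta$$

*for every $\psi\in\mathcal C$ and every law of $Y$ with mean $\mu$ and covariance at most $\Sigma$. If $\psi=\psi_0$, then*

$$|I|\le|I_0|+C\kappa\delta^{-4}\,\mathsf D(\log\Gamma).$$

*(ii) Under Assumption 2, there is a single interval $I$ with budget $\Gamma$ that is honest over all $\psi\in\mathcal C$ and $\mu\in\Theta$. It uses no nominal cost and no value of $\kappa$. For every $\kappa$ and every $\psi\in\mathcal C_\kappa$,*

$$|I|\le\ell_\psi(N/2,\alpha-\delta)+C\kappa\delta^{-4}\,\mathsf D(\log\Gamma).$$

To compare the two theorems, let $\ell_\psi(N,\alpha,\Gamma)$ be the smallest length that can be guaranteed at $\psi$ by an interval that has budget $\Gamma$ and is honest over $\mathcal C$ and $\Theta$. For every $\psi\in\mathcal C_\kappa$,

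$$\max\Big\{\ell_\psi(N,\alpha),\ \frac c\kappa\mathsf D(\log\Gamma)\Big\}\ \le\ \ell_\psi(N,\alpha,\Gamma)\ \le\ \ell_\psi(N,\alpha-\delta)+C\kappa\delta^{-4}\mathsf D(\log\Gamma).\tag{2}$$

Up to constants and the slack $\delta$ in the level, the best length is the sum of a statistical term and a computational term. Only the first depends on the particular cost.

The procedure in part (i) solves tilted problems at a set of points $w$ around $\bar y$ and compares the answers with $v_0$. A point close to $\mu$ is not enough, because a general convex $v$ can rise steeply between $w$ and $\mu$. We therefore arrange that some nearby point also lies on the rising side of $\mu$.

**Remark 1.** Part (ii) bounds the number of calls only. It uses a minimax estimator for a known function as a subroutine, and we make no claim about its running time. Also, Theorem 1 assumes no known bound on third derivatives. Such a bound is extra structural knowledge and permits further bias reduction (Koltchinskii and Zhilova 2021).

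## 4. The Budget Needed for Normality

We now return to the example of the introduction. Let $\Phi$ be the standard normal distribution function.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold with $\Sigma=I$ and $\Theta=\mathbb R^d$. Let $N\to\infty$ with $d=o(N)$, and let $\psi_0(z)=\frac12\|z\|^2$.*

*(i) If $d\,\Gamma^{-2/d}=o(\sqrt N)$, there is an interval with budget $\Gamma$ that is honest over $\mathcal C$ for every $N$. On $\psi_0$, uniformly over $1\le\|\mu\|\le2$, its endpoints are*

$$\hat f_N^*+\frac d{2N}\mp\Phi^{-1}(1-\alpha/2)\frac{\|\bar y\|}{\sqrt N}+o_{\mathbb P}(N^{-1/2}).$$

*(ii) If $d\,\Gamma^{-2/d}/\sqrt N\to\infty$, no interval with budget $\Gamma$ that is honest over $\mathcal C_2$ has length $O_{\mathbb P}(N^{-1/2})$ on $\psi_0$ uniformly over $1\le\|\mu\|\le2$.*

If $d=o(\sqrt N)$, a bounded number of solves is enough. This agrees with the finding of Wang and Zhang (2025) that protection against misspecification costs little. If $d=N^\beta$ with $1/2<\beta<1$, the threshold is

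$$\log\Gamma\sim\frac{2\beta-1}{4}\,d\log N.$$

The optimization problem is equally easy in the two cases.

## 5. Extensions

### 5.1. Certifying a Given Decision

A decision-maker often has a candidate decision and wants evidence that it is nearly optimal. Suppose the candidate was chosen independently of the data, and place it at $z=0$. Its optimality gap is $\Delta=f(0)-f^*$. An upper bound $U$ is honest over a class if $\mathbb P(\Delta\le U)\ge1-\alpha$ throughout the class. The upper bound below needs neither Assumption 1 nor Assumption 2.

**Assumption 3 (General Convex Costs).** Each $F(\cdot;y)$ is convex, $f$ has a minimizer, and $f(0)$ and $f^*$ are finite. An evaluation at $0$ returns a subgradient $G(y)$, and $G(Y)$ has covariance at most $\Sigma$.

Let $k=\lceil\log\Gamma\rceil$, and define

$$\mathsf V(k)=\Big(\sum_ia_i^2\Big)^{1/2}+\frac1k\Big(\sum_{i\le k^2}a_i^{2/3}\Big)^{3/2}+\sum_{i>k^2}a_i.\tag{3}$$

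**Theorem 3.** *(i) There is a bound $U$ with budget $\Gamma$ that is honest over all problems satisfying Assumption 3. If $\mathbb EG(Y)=0$ and every $F(\cdot;y)$ is $\kappa^{-1}$-strongly convex, then*

$$\mathbb EU\le C_\alpha\,\kappa\,\mathsf V(k).$$

*(ii) Under Assumption 1, let $U$ have budget $\Gamma$. Suppose it is honest over all laws $\mathcal N(\mu,\Sigma)$ and all strongly convex $\psi$ with a $2\kappa$-Lipschitz gradient. Let the true cost be any $\psi_0\in\mathcal C_\kappa$, and let $Y\sim\mathcal N(\nabla\psi_0(0),\Sigma)$, so that $\Delta=0$. Then*

$$\mathbb P\Big(U\ge\frac c\kappa\,\mathsf V(k)\Big)\ge\frac12.$$

Every cost in part (ii) is smooth and strongly convex, so gradient descent converges linearly on all of them. What the procedure lacks is a bound on the strong convexity constant. This is one of the parameters whose misspecification motivates over-optimizing.

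The first term of (3) is the statistical limit. The last term says that the curse is paid in full outside the leading $k^2$ noise directions. The middle term is the price of checking curvature inside those directions.

The procedure is a form of repeated optimization. It sets the leading coordinates of the empirical gradient to zero, adds a random tilt, and solves the tilted problem. It repeats this about $\Gamma$ times and reports the largest gap found. The tilts need only have size proportional to $(\log\Gamma)^{-1/2}$, so more solves give a smaller bound.

The candidate need not be exactly optimal. For $\Sigma=I$ and $k\ge\sqrt d$, the proof gives the same order whenever $\|\mathbb EG(Y)\|^2=O(\sqrt d/N)$.

**Table 1. Summary of Theorems 1–3 for $\Sigma=I$**

| Budget | Computational term for $f^*$ | Smallest certified gap |
|---|---|---|
| $\log\Gamma\le\sqrt d$ | $d/N$ | $d/N$ |
| $\sqrt d\le\log\Gamma\le d$ | $d/N$ | $d^{3/2}/(N\log\Gamma)$ |
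| $\log\Gamma\ge d$ | $(d/N)\,\Gamma^{-2/d}$ | $\sqrt d/N$ |

*Note.* Entries are orders of magnitude at well-conditioned Gaussian instances, for fixed $\alpha$ and $\kappa$.

### 5.2. Costs Given by Programs

The cost is often available as code, and one might hope to learn its shape by reading the code. We now give the procedure a program that evaluates $\psi$ and $\nabla\psi$ in polynomial time. We take $\Sigma=I$, $\alpha=0.1$ and $N$ a perfect square. Observations are read to polynomially many bits.

**Theorem 4.** *For every $\varepsilon\in(0,1/3)$ there are $c_\varepsilon>0$, $b_\varepsilon$ and $d_\varepsilon$ with the following property. Let $b\ge b_\varepsilon$ and $d\ge d_\varepsilon$ be integers, and put $\Gamma=2^{bd}$. Suppose a procedure satisfies two conditions.*

*(a) It is honest over all programs that compute some $\psi\in\mathcal C_2$ and all laws $\mathcal N(\mu,I)$.*

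*(b) On every program that computes $\frac12\|z\|^2$, and for all $\|\mu\|^2\le d/N$, its interval is shorter than $c_\varepsilon(d/N)\Gamma^{-2/d}$ with probability at least $0.9$.*

*Then satisfiability of any Boolean formula with at most $(1-2\varepsilon)\log_2\Gamma$ variables can be decided, with error probability at most $1/4$, by one run of the procedure. The length of the program and the additional time are polynomial in $N$, $d$, $b$ and the size of the formula.*

Fix $\varepsilon$ and $b$, and let $N$ be polynomial in $d$. A polynomial-time procedure satisfying (a) and (b) would give $\mathrm{NP}\subseteq\mathrm{BPP}$, although (b) asks only for a small constant multiple of $d/N$. A running time of $\Gamma^{1-3\varepsilon}$ times a polynomial would decide satisfiability on $m$ variables in time $2^{(1-\varepsilon)m}$ times a polynomial. That would contradict the randomized strong exponential time hypothesis.

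## 6. Conclusions

For well-conditioned costs that are linear in a Gaussian outcome, we determined up to constants what a computational budget contributes to honest inference on the optimal cost and on the optimality gap. When $d=o(\sqrt N)$, a few solves protect the normal interval of the quadratic example against misspecification. When $d=N^\beta$ with $1/2<\beta<1$, the same protection needs an exponential budget.

Several questions remain open. We took the covariance, or a bound on it, as known. We fixed the bandwidth, and choosing it jointly with the budget may lead to further regimes. Our intervals are valid for linear programs and other nonsmooth costs, but their optimality is proved only at well-conditioned ones. Finally, we have no analogue of Theorem 4 for optimality gaps.

---

# Supplemental Material

## EC.1. Omitted Proofs

### EC.1.1. Two Technical Lemmas

Consider a run on $\psi_0\in\mathcal C_\kappa$, with conjugate $v_0$. The *location* of an evaluation at $z$ is $\nabla\psi_0(z)$. The location of a solve with tilt $t$ is $\bar y+t$. Locations are functions of the data and the random seed of the procedure.

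**Lemma EC.1.** *Let $\psi_1\in\mathcal C$ have conjugate $v_1$. Suppose $v_1=v_0$ on an open set $O$ that contains all locations of the run on $\psi_0$. Then the run on $\psi_1$ with the same data and seed has the same output.*

*Proof.* A solve at location $w\in O$ returns the value and gradient of the conjugate at $w$, and these agree. If $w=\nabla\psi_0(z)\in O$, then $z=\nabla v_0(w)=\nabla v_1(w)$. Hence $\psi_j(z)=w^\top z-v_j(w)$ for $j=0,1$. The two costs therefore agree on the open set $\{z:\nabla\psi_0(z)\in O\}$, and so do the evaluations. Induction over the calls completes the proof. ∎

**Lemma EC.2.** *Let $\bar y$ have mean $\mu$ and covariance at most $A$, let $\delta\in(0,1)$, and put $\rho^2=3200\,(4/\delta)^4\,\mathsf D(\log\Gamma)$. From $\bar y$ and independent randomness one can form a set $W$ of at most $\Gamma/2$ points with the following property. For each fixed $\zeta\in\mathbb R^d$, with probability at least $1-\delta$, some $w\in W$ satisfies*

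$$\|w-\mu\|\le\rho\qquad\text{and}\qquad\zeta^\top(w-\mu)\ge0.$$

*Proof.* Write $D=\mathsf D(\log\Gamma)$, let $\theta$ be as in (1), and put $\gamma=\delta/4$. Let $J=\{i:a_i>400\theta\}$, and let $T$ be its complement. By (1),

$$|J|\le D/\theta,\qquad\sum_{i\in T}a_i\le400D,\qquad\prod_{i\in J}\sqrt{a_i/\theta}\le\Gamma.$$

Put $t^2=400D/\gamma$ and

$$\mathcal E=\Big\{x\in\mathbb R^J:\sum_{i\in J}x_i^2/a_i\le \frac D{\theta\gamma}\Big\}.$$

The semi-axes of $\mathcal E$ are $t\sqrt{a_i/(400\theta)}\ge t$. Let $\mathcal X$ be a maximal $t$-separated subset of $2\mathcal E$. The balls of radius $t/2$ about its points are disjoint and lie in $\frac52\mathcal E$. If $J\neq\emptyset$, comparing volumes gives

$$|\mathcal X|\le\prod_{i\in J}\tfrac14\sqrt{a_i/\theta}\le\Gamma/4.$$

If $J=\emptyset$, then $|\mathcal X|=1\le\Gamma/4$. Draw $\xi\sim\mathcal N(0,A)$, let $K=\gamma^{-3/2}$, and define

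$$W=\{\bar y+x\pm K\xi_T:\ x\in\mathcal X\}.$$

Let $e=\bar y-\mu$ and $\sigma^2=\zeta_T^\top A\zeta_T$. Each of the following events has probability at least $1-\gamma$:

1. $e_J\in\mathcal E$, by Markov's inequality.
2. $\|e_T\|^2+K^2\|\xi_T\|^2\le(1+K^2)t^2$, by Markov's inequality.
3. $|\zeta_T^\top e_T|\le\sigma/\sqrt\gamma$, by Chebyshev's inequality.
4. $|\zeta_T^\top\xi_T|\ge\gamma\sigma$, because the standard normal density is below $1/2$.

Suppose all four hold. Choose $x\in\mathcal X$ within distance $t$ of $-e_J+t\zeta_J/\|\zeta_J\|\in2\mathcal E$, omitting the second term if $\zeta_J=0$. Then $\|e_J+x\|\le2t$ and $\zeta_J^\top(e_J+x)\ge0$.

By events 3 and 4, one of the two signs gives $\zeta_T^\top(e_T\pm K\xi_T)\ge0$. The resulting point $w$ has $\zeta^\top(w-\mu)\ge0$ and

$$\|w-\mu\|^2\le4t^2+2(1+K^2)t^2\le8K^2t^2=\rho^2.\qquad∎$$

We also use the bump function

$$\beta_r(x)=\frac{r^2}6\Big(1-\frac{\|x\|^2}{r^2}\Big)_+^3.$$

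For $s=\|x\|^2/r^2\le1$, its Hessian is $-(1-s)^2I+4(1-s)xx^\top/r^2$. Hence $\|\nabla^2\beta_r\|\le1$ everywhere.

### EC.1.2. Proof of Theorem 1

Let $D=\mathsf D(\log\Gamma)$, let $\theta$ be as in (1), and put $K=1000$ and $r^2=D/K$. For each $\mu$, let $\psi_\mu$ be the conjugate of

$$v_\mu(w)=v_0(w)+\frac1{2\kappa}\beta_r(w-\mu).$$

Then $v_\mu\in\mathcal C_{2\kappa}$, and so $\psi_\mu\in\mathcal C_{2\kappa}$. At mean $\mu$, the optimal costs of $\psi_0$ and $\psi_\mu$ differ by $r^2/(12\kappa)$.

Given the data and the seed, $\mu$ is Gaussian with covariance $A/2$. A scalar Gaussian variable $Z$ with variance $a/2$ and any mean satisfies $\mathbb Ee^{-\lambda Z^2}\le(1+\lambda a)^{-1/2}$. Take $\lambda=K/\theta$. For any location $w$ of the run on $\psi_0$, Markov's inequality gives

$$\mathbb P(\|\mu-w\|\le r\mid\text{data, seed})\le e^{D/\theta}\prod_i(1+Ka_i/\theta)^{-1/2}.$$

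Now use $1+Kx\ge Kx$ for $x>1$, and $1+Kx\ge K^x$ for $x\in[0,1]$. With (1), these give

$$\prod_i(1+Ka_i/\theta)\ge\Gamma^2K^{D/\theta}.$$

Since $\theta\le a_1$, we have $D/\theta\ge1$. By a union bound over the calls, some location lies within $r$ of $\mu$ with probability at most $(e/\sqrt K)^{D/\theta}<0.1$. Outside this event, Lemma EC.1 shows that the runs on $\psi_0$ and $\psi_\mu$ return the same interval.

Markov's inequality gives $\mathbb P(\mu\notin\Theta)\le0.1$. For each $\mu\in\Theta$, each run covers its own optimal cost with probability at least $0.9$. With probability at least $0.6$, therefore, $\mu\in\Theta$ and the interval returned on $\psi_0$ contains both optimal costs. Its length is then at least $D/(12000\kappa)$. ∎

### EC.1.3. Proof of Theorem 2

Let $z^*$ be a fixed subgradient of $v$ at $\mu$.

**Part (i).** Take $W$ and $\rho$ from Lemma EC.2, and solve at every $w\in W$ to obtain $v(w)$ and $z_w$. With $\phi=v-v_0$, put

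$$\phi_+=\max_{w\in W}\phi(w)+\frac{\kappa\rho^2}2,\qquad
\phi_-=\min_{w\in W}\big\{\phi(w)-\rho\|z_w-\nabla v_0(w)\|\big\}-\frac{\kappa\rho^2}2.$$

Return $I=\{x-y:\ x\in I_0,\ y\in[\phi_-,\phi_+]\}$. If $\psi=\psi_0$, then $|I|=|I_0|+\kappa\rho^2$.

For coverage, note that $v$ is convex and $\nabla v_0$ is $\kappa$-Lipschitz. For all $x,x'$ and every subgradient $z_x$ of $v$ at $x$, it follows that

$$\phi(x')\ge\phi(x)+(z_x-\nabla v_0(x))^\top(x'-x)-\frac\kappa2\|x'-x\|^2.\tag{EC.1}$$

Apply Lemma EC.2 with $\zeta=z^*-\nabla v_0(\mu)$, and let $w$ be the point it provides. Taking $(x,x')=(\mu,w)$ in (EC.1) gives $\phi(\mu)\le\phi_+$. Taking $(x,x')=(w,\mu)$ gives $\phi(\mu)\ge\phi_-$. Since $f^*=-v_0(\mu)-\phi(\mu)$, the coverage claim follows.

**Part (ii).** Apply Lemma EC.2 separately to the first and second quarters of the sample, with covariance $4A$ and error probability $\delta/2$. Multiplying $A$ by four multiplies $\mathsf D$ by four. We obtain independent sets $W_1,W_2$ and a radius with $\rho^2=C\delta^{-4}\mathsf D(\log\Gamma)$. Solve at all their points, which takes at most $\Gamma$ calls.

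For $w\in W_1$, let $L_w(x)=v(w)+z_w^\top(x-w)$. Define

$$\tilde v=\max_{w\in W_1}L_w,\qquad
\Theta_1=\{x\in\Theta:\operatorname{dist}(x,W_1)\le\rho\},$$

$$s=\max\{v(w')-L_w(w'):\ w\in W_1,\ w'\in W_2,\ \|w-w'\|\le2\rho\},$$

with $s=0$ if there is no such pair.

The function $\tilde v$ and the set $\Theta_1$ are now known. From the second half of the sample, form an interval $[l,u]$ that covers $\tilde v(\mu)$ with probability at least $1-\alpha+\delta$ for all $\mu\in\Theta_1$. Choose it so that its guaranteed length is within $\rho^2$ of the smallest possible. Return $I=[-u-s,-l]$.

This choice can be made measurably. Rounding $W_1$ and the coefficients of $\tilde v$ to rational values, and enlarging $\Theta_1$ accordingly, leaves countably many cases and changes only the constants.

*Coverage.* With probability at least $1-\delta/2$, the point $w\in W_1$ nearest to $\mu$ lies within $\rho$ of it, so that $\mu\in\Theta_1$. Condition on $W_1$ and apply Lemma EC.2 to $W_2$ with $\zeta=z^*-z_w$. With probability at least $1-\delta/2$, it provides a point $w'$.

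The convex function $v-L_w$ has subgradient $\zeta$ at $\mu$. Hence

$$v(\mu)-L_w(\mu)\le v(w')-L_w(w')\le s,$$

and so $\tilde v(\mu)\le v(\mu)\le\tilde v(\mu)+s$. The second half of the sample is independent of these events. The total error probability is therefore at most $\alpha$.

*Length.* If $\psi\in\mathcal C_\kappa$, then $s\le2\kappa\rho^2$, and $0\le v-\tilde v\le\kappa\rho^2/2$ on $\Theta_1$. Any interval for $v(\mu)$ thus becomes an interval for $\tilde v(\mu)$ on $\Theta_1$ when widened by $\kappa\rho^2/2$. It follows that

$$u-l\le\ell_\psi(N/2,\alpha-\delta)+\kappa\rho^2/2+\rho^2.$$

Adding $s$ gives the claim. ∎

### EC.1.4. Proof of Corollary 1

**Part (i).** Let $m=\|\mu\|$ and $S=\|\bar y\|^2-d/N$. The variable $N\|\bar y\|^2$ is noncentral chi-squared, so the law of $S$ depends only on $m$ and is stochastically increasing in $m$. Inverting its equal-tailed quantiles gives an interval $I_0$ for $-m^2/2$ with coverage at least $1-\alpha+\delta_N$ for all $\mu$.

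With $Z$ standard normal,

$$S=m^2+\frac{2mZ}{\sqrt N}+\frac{\chi_d^2-d}{N}.$$

The last term is $O_{\mathbb P}(\sqrt d/N)=o_{\mathbb P}(N^{-1/2})$. The $p$-quantile of $S$ is therefore $m^2+2m\Phi^{-1}(p)/\sqrt N+o(N^{-1/2})$, uniformly for $m\in[1/2,3]$ and $p$ in compact subsets of $(0,1)$. If $\delta_N\to0$, the endpoints of $I_0$ are

$$-S/2\mp\Phi^{-1}(1-\alpha/2)\|\bar y\|/\sqrt N+o_{\mathbb P}(N^{-1/2}).$$

On $\psi_0$ we have $-S/2=\hat f_N^*+d/(2N)$. Choose $\delta_N\to0$ so slowly that $\delta_N^{-4}\mathsf D(\log\Gamma)=o(N^{-1/2})$, and apply Theorem 2(i).

**Part (ii).** Apply Theorem 1 with $\kappa=1$, the set $\{1\le\|\mu\|\le2\}$ in place of $\Theta$, and $\|\mu_0\|=3/2$. This set contains the required ball for large $N$, because $d/N\to0$. ∎

### EC.1.5. Proof of Theorem 3

Let $J=\{i:i\le k^2\}$, let $T$ be its complement, and put

$$P=\Big(\sum_ia_i^2\Big)^{1/2},\qquad S=\sum_{i\in J}a_i^{2/3},\qquad Q=\sum_{i\in T}a_i.$$

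Then $\mathsf V(k)=P+S^{3/2}/k+Q$.

**Part (i): the procedure.** Put $\delta=\alpha/4$ and $\mu=-\mathbb EG(Y)$. Make one evaluation at $0$. Let $g'$, $g''$ and $\bar g$ be the averages of $-G(y_i)$ over the first half, the second half and the whole sample. Define

$$\hat B(z)=\hat f_N(z)-\hat f_N(0)+\bar g^\top z,$$

which is nonnegative by convexity.

For $i\in J$, set

$$\omega_i=\frac12\Big(\frac{a_i}P+\frac{a_i^{1/3}}{\sqrt S}\Big),\qquad r_i^2=\frac{a_i}{\omega_i}.$$

For $i\in T$, set $r_i^2=a_i$. Let $R=\operatorname{diag}(r_i)$. Then

$$\sum_{i\in J}\omega_i^2\le1,\qquad\|R\|^2\le2P,\qquad\operatorname{tr}R^2\le2S^{3/2}+Q.\tag{EC.2}$$

Define

$$\tau=\sum_{i\in J}\frac{\omega_i\mu_i^2}{a_i},\qquad
\hat\tau=\sum_{i\in J}\frac{\omega_ig_i'g_i''}{a_i},\qquad
\bar\tau=2|\hat\tau|+\frac6\delta.$$

Let $M=\lfloor(\Gamma-1)/2\rfloor$. Let $q$ be the $\delta$-quantile of the largest absolute value among $M$ independent standard normal variables. It is positive for every $M$ and asymptotic to $\sqrt{2\log M}$, so $q^2\ge c_\alpha k$.

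Draw independent $\xi_1,\dots,\xi_M\sim\mathcal N(0,I)$, and return

$$U=\max_{j,\pm}\ \sup_z\big\{w_{j,\pm}^\top z-\delta\hat B(z)\big\},\qquad
w_{j,\pm}=\bar g_T\pm\frac{\sqrt{\bar\tau}}qR\xi_j.$$

Each supremum takes one solve, so at most $\Gamma$ calls are made.

**Part (i): honesty.** Let $m=A^{-1/2}\mu$, $e'=A^{-1/2}(g'-\mu)$ and $e''=A^{-1/2}(g''-\mu)$. Let $\Omega$ be diagonal, with entries $\omega_i$ on $J$ and zero on $T$. Then

$$\hat\tau-\tau=m^\top\Omega e'+m^\top\Omega e''+e'^\top\Omega e''.$$

The vectors $e'$ and $e''$ are independent and centered, with covariance at most $2I$. The three terms are therefore uncorrelated, and

$$\operatorname{Var}\hat\tau\le4\|\Omega m\|^2+4\sum_{i\in J}\omega_i^2\le4(\tau+1).$$

Fix a minimizer $z^*$ of $f$. Note that $\mathbb E\hat B(z^*)=\mu^\top z^*-\Delta$. Each of the following events has probability at least $1-\delta$:

1. $\tau\le\hat\tau+2\sqrt{(\tau+1)/\delta}$, by Chebyshev's inequality.
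2. $(\mu-\bar g)_T^\top z^*\le\|Rz_T^*\|/\sqrt\delta$, by Chebyshev's inequality.
3. $\max_j|\xi_j^\top Rz^*|\ge q\|Rz^*\|$, by the definition of $q$.
4. $\delta\hat B(z^*)\le\mu^\top z^*-\Delta$, by Markov's inequality.

Suppose all four hold. Since $2\sqrt{(\tau+1)/\delta}\le(\tau+1)/2+2/\delta$, event 1 gives $\tau+1/\delta\le\bar\tau$. By the Cauchy–Schwarz inequality and event 2,

$$(\mu-\bar g_T)^\top z^*\le\sqrt\tau\,\|Rz_J^*\|+\frac{\|Rz_T^*\|}{\sqrt\delta}\le\sqrt{\bar\tau}\,\|Rz^*\|.$$

By event 3, some $w_{j,\pm}$ then satisfies $w_{j,\pm}^\top z^*\ge\mu^\top z^*$. Event 4 gives $U\ge\mu^\top z^*-\delta\hat B(z^*)\ge\Delta$.

**Part (i): size.** Strong convexity gives $\hat B(z)\ge\|z\|^2/(2\kappa)$. Hence

$$U\le\frac\kappa{2\delta}\max_{j,\pm}\|w_{j,\pm}\|^2.$$

From $(1-2x)^{-1/2}\le e^{2x}$ on $[0,1/4]$ we get

$$\mathbb E\exp\frac{\|R\xi_j\|^2}{4\|R\|^2}\le\exp\frac{\operatorname{tr}R^2}{2\|R\|^2}.$$

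Jensen's inequality and (EC.2) then give

$$\mathbb E\max_j\|R\xi_j\|^2\le2\operatorname{tr}R^2+4\|R\|^2\log M\le Ck\,\mathsf V(k).$$

Moreover, $\mathbb E\|\bar g_T\|^2\le\|\mu\|^2+Q$ and $\mathbb E\bar\tau\le C_\alpha(1+\tau)$, and $\bar\tau$ is independent of the $\xi_j$. Therefore

$$\mathbb EU\le C_\alpha\kappa\big(\|\mu\|^2+(1+\tau)\mathsf V(k)\big).$$

Setting $\mu=0$ proves part (i). If $\Sigma=I$ and $k^2\ge d$, then $\tau=N\|\mu\|^2/\sqrt d$, which proves the claim about nearly optimal candidates in Section 5.1.

**Part (ii): the prior.** Subtract $\psi_0(0)+\nabla\psi_0(0)^\top z$ from all costs $\psi$, and subtract $\nabla\psi_0(0)$ from the data. The true mean is then zero, $v_0(0)=0$, and $v_0(w)\ge\|w\|^2/(2\kappa)$.

Take a nonzero vector $s\ge0$ with $\sum_is_i^4\le1$. Let $\mu_i=\frac12s_i\sqrt{a_i}\,\epsilon_i$, where the $\epsilon_i$ are independent uniform signs. The chi-squared divergence of the resulting data law from the data law with mean zero is

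$$\prod_i\cosh(s_i^2/4)-1\le e^{1/32}-1.$$

The total variation distance between the two laws is therefore below $0.1$.

First suppose that $P$ is the largest of the three terms of $\mathsf V(k)$. Take $s_i^2=a_i/P$ and keep the cost $\psi_0$. Every $\mu$ in the prior has gap $v_0(\mu)\ge P/(8\kappa)$. By honesty and the total variation bound, $U\ge P/(8\kappa)$ with probability at least $0.8$ at mean zero.

**Part (ii): hiding a better decision.** For the other two terms, we require in addition that $\sum_is_i^2\le k$. We claim that, at mean zero and cost $\psi_0$,

$$\mathbb P\bigg(U\ge\frac{(\sum_is_i\sqrt{a_i})^2}{1600\,\kappa k}\bigg)\ge0.6.\tag{EC.3}$$

Draw the data from the mixture, and run the procedure on $\psi_0$. Given the data and the seed, the signs are independent with means $\bar\epsilon_i=\tanh\big(s_i\bar y_i/(2\sqrt{a_i})\big)$. Since $s_i\le1$,

$$\mathbb E\bar\epsilon_i^2\le\frac{s_i^2}4\Big(1+\frac{s_i^2}4\Big)\le\frac{s_i^2}3.$$

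Markov's inequality gives $\mathbb P(\|\bar\epsilon\|>2\sqrt k)\le1/12$. For each location $w$, Hoeffding's inequality gives

$$\mathbb P\big((\epsilon-\bar\epsilon)^\top w>3\sqrt k\,\|w\|\ \big|\ \text{data, seed}\big)\le e^{-9k/2}.$$

Put $u=\epsilon/(5\sqrt k)$ and recall that $\Gamma\le e^k$. With probability at least $0.8$, every location satisfies $u^\top w\le\|w\|$.

The number $g=u^\top\mu=\sum_is_i\sqrt{a_i}/(10\sqrt k)$ does not depend on the signs. Define

$$t=\frac g{2\kappa},\qquad L(w)=t\,u^\top w-\kappa t^2,\qquad b=L(\mu)=\frac{g^2}{4\kappa}.$$

If $u^\top w\le\|w\|$, then

$$L(w)\le\frac{\|w\|^2}{2\kappa}-\frac{\kappa t^2}2<v_0(w).$$

Let $h(x)=\max_{0\le\lambda\le1}(\lambda x-b\lambda^2/2)$. This function is nonnegative, vanishes for $x\le0$, satisfies $h(x)\ge x-b/2$, and has a Lipschitz derivative. Define

$$v_\epsilon=v_0+\tfrac12h(L-v_0)=\tfrac12v_0+\tfrac12\max_{0\le\lambda\le1}\big\{(1-\lambda)v_0+\lambda L-b\lambda^2/2\big\}.$$

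The second expression shows that $v_\epsilon$ is $(2\kappa)^{-1}$-strongly convex. The first shows that its gradient is Lipschitz, because the added term has a locally Lipschitz gradient and compact support. Its conjugate $\psi_\epsilon$ is thus strongly convex with a $2\kappa$-Lipschitz gradient, so $U$ is honest for it.

Since $v_\epsilon\ge0$ and $v_\epsilon(0)=0$, we have $\psi_\epsilon(0)=0$. The gap of the candidate under $(\psi_\epsilon,\mu)$ is therefore

$$v_\epsilon(\mu)\ge v_0(\mu)+\tfrac12\big(b-v_0(\mu)-b/2\big)\ge b/4.$$

The run on $\psi_\epsilon$ thus returns $U\ge b/4$ with probability at least $0.9$. By Lemma EC.1 with $O=\{L<v_0\}$, it agrees with the run on $\psi_0$ with probability at least $0.8$. Replacing the mixture by mean zero loses at most $0.1$ more. This proves (EC.3).

**Part (ii): the choice of $s$.** If $S^{3/2}/k$ is the largest term, take $s_i=a_i^{1/6}S^{-1/4}$ on $J$ and zero elsewhere. Then $\sum_is_i^4=1$, and $\sum_is_i^2\le\sqrt{|J|}\le k$. Also $(\sum_is_i\sqrt{a_i})^2/k=S^{3/2}/k$.

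If $Q$ is the largest term, then $d>k^2$, and every $i\in T$ has

$$a_i\le(S/k^2)^{3/2}\le Q/k^2.$$

Take $s_i^2=ka_i/Q$ on $T$ and zero elsewhere. Then $\sum_is_i^2=k$, $\sum_is_i^4\le1$, and $(\sum_is_i\sqrt{a_i})^2/k=Q$.

The largest term is at least $\mathsf V(k)/3$, which completes the proof. ∎

### EC.1.6. Proof of Theorem 4

We use two standard facts.

- *Codes* (Forney 1966, Justesen 1972). For every $\varepsilon>0$ there is a rational $\eta>0$ with the following property. For all large $d$, some binary code of length $d$ with at least $2^{(1-\varepsilon)d}$ words can be constructed, encoded, and decoded from $\eta d$ errors in polynomial time.
- *Leftover hash lemma* (Dodis et al. 2008). Let $\nu$ be a random bit string, and let $p$ be the best probability of guessing it from side information $Z$. Let $B$ be an independent uniform binary matrix with $m$ rows, and let $t$ be an independent uniform $m$-bit string. Then $(B,B\nu,Z)$ and $(B,t,Z)$ are within total variation distance $\frac12\sqrt{2^mp}$. Here $B\nu$ is computed modulo two.

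**The cost.** Put $M=2^b$, so that $M^2=\Gamma^{2/d}$. Let $\mathcal V$ be the set of $\nu\in\{0,\dots,M-1\}^d$ such that, for each of the $b$ binary digit positions, the $d$ digits in that position form a codeword. Then $|\mathcal V|\ge2^{(1-\varepsilon)bd}$. Define

$$\mu_\nu=\frac\nu{M\sqrt N},\qquad r^2=\frac{\eta d}{4M^2N}.$$

Suppose $\|z-\mu_\nu\|\le r$. Then at most $\eta d$ coordinates of $M\sqrt N z$ differ from those of $\nu$ by $1/2$ or more, so rounding and decoding recover $\nu$. These balls are therefore disjoint, and the one containing a given $z$, if any, can be found in polynomial time.

Let $\Lambda$ be a formula with $m\le(1-2\varepsilon)bd$ variables. View $\nu$ as a string of $bd$ bits, draw $B$ and $t$ as in the hash lemma, and define

$$\psi(z)=\frac12\|z\|^2-\frac12\sum_{\nu\in\mathcal V:\ \Lambda(B\nu+t)=1}\beta_r(z-\mu_\nu).$$

At most one term of the sum is nonzero at any $z$. Hence $\psi\in\mathcal C_2$, and a program of polynomial length evaluates $\psi$ and $\nabla\psi$ in polynomial time.

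**The reduction.** Draw $\nu$ uniformly from $\mathcal V$, and draw $N$ observations from $\mathcal N(\mu_\nu,I)$. Note that $\|\mu_\nu\|^2\le d/N$. Run the procedure, and declare $\Lambda$ satisfiable if the interval contains

$$x_\nu=-\tfrac12\|\mu_\nu\|^2-r^2/12.$$

Set $c_\varepsilon=\eta/48$, so that $r^2/12=c_\varepsilon(d/N)\Gamma^{-2/d}$.

**Unsatisfiable formulas.** In this case $\psi(z)=\frac12\|z\|^2$ and $f^*=-\frac12\|\mu_\nu\|^2$. With probability at least $0.8$, the interval contains $f^*$ and is shorter than $r^2/12$. It then excludes $x_\nu$.

**Satisfiable formulas.** Let $\sigma$ be a satisfying assignment. Consider a second experiment, identical except that $t=\sigma+B\nu$. In it, $\psi$ has a bump centered at $\mu_\nu$. The gradient of $\psi(z)-\mu_\nu^\top z$ vanishes at $z=\mu_\nu$, so $f^*=x_\nu$. Given $(B,\nu)$, the data have law $\mathcal N(\mu_\nu,I)$. By honesty, the interval contains $x_\nu$ with probability at least $0.9$.

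The decision depends only on the seed, on $(B,t)$, and on $Z=(\text{data},\|\nu\|^2)$. It remains to compare the laws of $(B,t,Z)$ in the two experiments.

The number $\|\nu\|^2$ takes at most $dM^2$ values. The statistic $\sqrt N\bar y\sim\mathcal N(\nu/M,I)$ is sufficient for $\nu$. With $\varphi_d$ the standard normal density on $\mathbb R^d$, the guessing probability satisfies

$$p\le\frac{dM^2}{|\mathcal V|}\int\max_{x\in[0,1]^d}\varphi_d(y-x)\,dy
=\frac{dM^2}{|\mathcal V|}\Big(1+\frac1{\sqrt{2\pi}}\Big)^d
\le d\,2^{\,2b+d/2-(1-\varepsilon)bd}.$$

For $b\ge2/\varepsilon$ and $d\ge4/\varepsilon$, this gives $2^mp\le d\,2^{-d/2}$. By the hash lemma, the two laws are within total variation distance $0.01$ once $d$ is large. The reduction therefore declares $\Lambda$ satisfiable with probability at least $0.89$.

Finally, the rounded Gaussian observations can be sampled in polynomial time to within total variation distance $0.01$. The error probability is below $1/4$ in both cases. ∎
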